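# How Many Pairs Can Be Left Out of a Misspecified Covariate-adjusted Bradley-Terry Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Li (2025) define the overall strengths of $K$ players through a Kullback-Leibler projection onto a covariate-adjusted Bradley-Terry model. Their model-free inference requires every pair to be compared. We determine how far this can be relaxed by using only the observed pairs in the projection.

Suppose that winning probabilities lie in $[\varepsilon,1-\varepsilon]$, observed pairs have equal weight, and each player misses at most $r$ opponents. As $\varepsilon\to0$, $r/K\to0$ and $\varepsilon K\to\infty$, the worst-case efficiency bound is
$$\exp\Big\{(1+o(1))\,\pi\sqrt{r/(3\varepsilon K)}\Big\}$$
up to polynomial factors in $K$. It is therefore polynomial exactly when $r=O(\varepsilon K\log^2K)$. Above this threshold, and to the same precision, we find the minimax risk when the sampling design is known and a suitably diffuse nuisance estimate has error $\delta\ge n^{-1/2}$. The usual remainder $\delta^2$ becomes $\delta^{2/3}$ until $\delta$ is exponentially small. Finally, for a fixed weighted graph and $\varepsilon\to0$, misspecification leaves the order of the worst-case efficiency bound unchanged if and only if every block of the graph is complete multipartite.

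## 1 Introduction

The Bradley-Terry (BT) model (Bradley and Terry, 1952) turns pairwise contests into one strength per player, and it underlies leaderboards for large language models (Chiang et al., 2024). Li and Li (2025) let the strengths depend on a context, such as the prompt, and estimate their averages efficiently under a target distribution of contexts. If the conditional BT model is correct, they need only $K-1$ pairs. Otherwise they define the strengths by a Kullback-Leibler (KL) projection and require all $K(K-1)/2$ pairs.

An obvious way to combine these advantages is to give unobserved pairs weight zero in the projection. The estimand is then identified on every connected comparison graph, agrees with the BT strengths when the model holds, and has an influence function of the same form. We ask what this relaxation costs.

Under a correct BT model, the cost of an incomplete graph is well understood. Errors are controlled by effective resistances and spectral gaps (Hendrickx et al., 2020; Chen, 2023), and Han et al. (2026) and Yang and Ma (2026) give entrywise guarantees for general designs. In that setting, the fitted probability of an observed pair is its true probability. Bounding the true probabilities away from 0 and 1 therefore bounds the curvature of the likelihood from below.

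Under misspecification, the fit converges to a projection (Pukdee et al., 2026) that depends on the match schedule (Hamilton et al., 2024; Tang et al., 2025). Frauen et al. (2026) develop debiased inference for nonparametric ranking scores. The closest work to our geometric argument is Bong et al. (2020, Lemma 9.2), who use level sets to bound the spread of the projection on the complete graph. Flatness of the logistic loss is also a known source of lower bounds in agnostic learning (Hazan et al., 2014). These works do not quantify the effect of missing pairs on the efficiency bound of the projection.

Another line of research asks whether second-order remainders can be improved when only the accuracy of the nuisance estimates is known (Balakrishnan et al., 2023). Jin and Syrgkanis (2025) show that they cannot for a large class of fixed functionals, including average log-odds differences. We use the same framework but track the dependence on the number of players, and this changes the exponent of the remainder.

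We make three contributions. First, for equal weights and in the regime stated in the abstract, we find the exponential order of the worst-case efficiency bound, including its constant. The lower bound needs only one player with missing opponents. Second, in that regime, we show that a continuous covariate makes the difficulty stable under perturbation, and we obtain matching minimax bounds above the threshold. Third, for fixed weights and $\varepsilon\to0$, we characterize the graphs on which misspecification costs only a constant factor. All proofs are in the appendices.

## 2 Problem formulation and estimand of interest

### 2.1 KL projection on a comparison graph

Let $G$ be a connected graph on the players $\{1,\dots,K\}$, with edge set $E$ and weights $\rho_e>0$ that do not depend on the context. *Equal weights* means $\rho_e\equiv1$. A vector $m\in(0,1)^E$ lists winning probabilities, with $m_{lk}=1-m_{kl}$. Let $\sigma(t)=1/(1+e^{-t})$. The KL projection $\theta(m)$ is the solution, unique up to a common shift, of
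$$\sum_{l:\,kl\in E}\rho_{kl}\{\sigma(\theta_k-\theta_l)-m_{kl}\}=0,\qquad k=1,\dots,K. \tag{1}$$
This is Proposition 2.1 of Li and Li (2025) with zero weight outside $E$. We write $\theta_{jk}=\theta_j-\theta_k$. The *sensitivity* of an edge $e=uv$ is
$$s_e(m)=\partial\theta_{uv}(m)/\partial m_{uv}.$$
It is positive and equals $\max_{j,k}|\partial_e\theta_{jk}(m)|$ (Appendix A).

### 2.2 Estimand of interest and efficiency bound

We observe $n$ independent copies of $(X,A,Y)\sim P$, consisting of a context, a pair and a binary outcome. Let $m_e(x)=P(Y=1\mid A=e,X=x)$ and $g(e\mid x)=P(A=e\mid X=x)$. The target distribution of contexts is $Q_X$, and $w=dQ_X/dP_X$. As in Li and Li (2025), we take $m(\cdot)$ to be the same in the target population. The estimands are
$$\phi_{jk}=\mathbb E_Q[\theta_{jk}(m(X))],\qquad \psi_{jk}=\theta_{jk}(\mathbb E_Q[m(X)]).$$

**Assumption 2.1.** For all $x$ and $e\in E$: (a) $\varepsilon\le m_e(x)\le1-\varepsilon$, where $0<\varepsilon<1/2$; and (b) $g(e\mid x)\ge K^{-3}$ and $K^{-1}\le w(x)\le K$.

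Part (b) ensures that poor overlap contributes only polynomial factors. The efficient influence function of $\phi_{jk}$ is given in Proposition 3.2 of Li and Li (2025), and it involves only pairs of positive weight. Its labeled-data component has variance
$$\mathcal V_{jk}=\mathbb E_Q\Big[w(X)\sum_{e\in E}\frac{m_e(X)\{1-m_e(X)\}}{g(e\mid X)}\,\{\partial_e\theta_{jk}(m(X))\}^2\Big].$$
This is the efficiency bound per labeled comparison when $Q_X$ is known. Estimating $Q_X$ adds a multiple of $\mathrm{Var}_Q(\theta_{jk})\le K^2\log^2(1/\varepsilon)$. We study $\mathcal V=\max_{j,k}\mathcal V_{jk}$, which satisfies
$$K^{-1}\max_e\mathbb E_Q[m_e(1-m_e)s_e^2]\ \le\ \mathcal V\ \le\ K^4\sum_e\mathbb E_Q[m_e(1-m_e)s_e^2]. \tag{2}$$
If the conditional BT model holds, then $s_e\le1/\{m_e(1-m_e)\}$, so $\mathcal V\le K^6/\varepsilon$ on every connected graph. This is our benchmark.

## 3 The efficiency bound with missing pairs

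Sections 3 and 4 use equal weights. Let $\mathcal G(K,r)$ be the set of graphs in which every player misses at most $r$ opponents. Let $G^\star\in\mathcal G(K,r)$ be the complete graph with $r$ edges deleted at a single player. Define
$$B=\pi\sqrt{\frac{r}{3\varepsilon K}}.$$

**Assumption 3.1.** A tolerance $\xi\in(0,1/2]$ is given, and $\varepsilon\le c_\xi$, $\varepsilon K\ge1/c_\xi$ and $1\le r\le c_\xi K$. Here $c_\xi\le1/100$ is a sufficiently small positive constant depending only on $\xi$.

Throughout, $C$ denotes an absolute constant. For a nondecreasing function $F$, we write $f\approx F(B)$ if
$$K^{-C}F((1-\xi)B)\le f\le K^CF((1+\xi)B).$$

**Theorem 3.2** (*The cost of missing pairs*). Suppose that Assumption 3.1 holds.

(a) The supremum of $\mathcal V$ over $G\in\mathcal G(K,r)$ and distributions satisfying Assumption 2.1 obeys
$$\sup\mathcal V\approx e^{B}.$$
The lower bound holds on $G^\star$.

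(b) On $G^\star$ there is a pair $j,k$ with the following property. If $1\le n\le K^{-C}e^{(1-\xi)B}$, every estimator of $\phi_{jk}$ errs by more than $1/3$ with probability at least $1/3$, for some constant $m\in[\varepsilon,1-\varepsilon]^E$. This holds even if $P_X$, $Q_X$ and $g$ are known.

In this regime, the worst-case bound is polynomial in $K$ exactly when $r=O(\varepsilon K\log^2K)$. For example, take $\varepsilon=K^{-1/2}$, and let one player miss $K^{3/4}$ opponents in an otherwise complete round robin. The worst-case bound is then $\exp\{(\pi/\sqrt3+o(1))K^{1/8}\}$. It becomes polynomial if the missing pairs are restored (Theorem 5.1) or if the BT model holds.

The constant $\pi/\sqrt3$ is the standard deviation of the logistic distribution. It enters through the next inequality. For $x_1\le\dots\le x_N$, define
$$C_j(x)=\sum_{i\le j<k}\sigma(x_i-x_k),$$
the expected number of wins of the weakest $j$ players against the rest in a BT round robin.

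**Proposition 3.3** (*Spread inequality*). Let $\gamma>0$. If $C_j(x)\ge\gamma j$ whenever $x_j<x_{j+1}$, then
$$x_N-x_1\le\pi\sqrt{N/(3\gamma)}.$$

A weak player wins at least about $\varepsilon K$ games in expectation, and the fit must reproduce this total. With $\gamma$ close to $\varepsilon K$ and $N=r$, the proposition suggests that $r$ weak players can be spread over an interval of length about $B$. Appendix C shows that they can. A player who skips exactly these opponents can sit near the middle of the interval. All of that player's fitted probabilities are then within roughly $e^{-B/2}$ of 0 or 1, although the outcomes remain noisy.

The next result shows that other patterns of missing pairs cannot be substantially worse.

**Proposition 3.4** (*Sensitivity bound*). Let $1\le r\le K/100$, $0<\varepsilon<1/2$ and $G\in\mathcal G(K,r)$. For every $m\in[\varepsilon,1-\varepsilon]^E$ and $e\in E$,
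$$s_e(m)\le\frac{4K}{\varepsilon^4}\exp\Big\{\frac\pi2\sqrt{\frac{r}{3\varepsilon(1-\varepsilon)(K-2r)}}\Big\}.$$

*Remark 3.5.* Theorem 3.2 also holds for $\psi$. Its influence function evaluates the same derivatives at $\mathbb E_Q[m(X)]$, where Proposition 3.4 applies. The lower bounds use constant $m$, for which $\psi=\phi$.

## 4 Limits of inference with continuous covariates

The example in Theorem 3.2 is finely tuned. We now show that a continuous covariate removes the need for exponentially precise tuning.

Call a function $m(\cdot)$ with values in $[\varepsilon,1-\varepsilon]^E$ *diffuse* if, under $Q_X$, each $m_e(X)$ has conditional density at most $K^6$ given the other coordinates.

**Theorem 4.1** (*Typical contexts and averages over contexts*). Suppose that Assumptions 2.1 and 3.1 hold.

(a) If $m(\cdot)$ is diffuse, then $Q_X\{\max_es_e(m(X))>K^{10}/u\}\le u$ for every $u>0$.

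(b) The supremum of $\mathcal V$ over $G\in\mathcal G(K,r)$ and distributions with diffuse $m(\cdot)$ obeys $\sup\mathcal V\approx e^{B/2}$.

(c) On $G^\star$ there are a cube $\mathcal C\subset[\varepsilon,1-\varepsilon]^E$ of radius $K^{-4}$ and a nonconstant affine function $z$, vanishing at its center, with the following property. Let $Q_X$ be uniform on $[0,1]$. Every $m:[0,1]\to\mathcal C$ with 1-Lipschitz coordinates and $z(m(0))<0<z(m(1))$ has $\mathcal V\ge K^{-C}e^{(1-\xi)B/2}$.

Thus a single probability vector drawn from a diffuse law is usually well conditioned. A continuum of contexts, however, can be forced to cross the ill-conditioned set, and the crossing dominates the efficiency bound of $\phi$.

Theorem 5.1 of Li and Li (2025) has a remainder containing $\|\widehat m-m\|^2$. To see whether another estimator could do better, we treat $\widehat m$ as fixed and put $\|f\|^2=\sum_e\mathbb E_Q[f_e(X)^2]$. Define
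$$\mathcal R(n,\delta)=\sup\ \max_{j,k}\ \inf_{\widehat\phi}\ \sup_{m:\,\|m-\widehat m\|\le\delta}\mathbb E|\widehat\phi-\phi_{jk}|.$$
The outer supremum is over $G\in\mathcal G(K,r)$, over $(P_X,Q_X,g)$ satisfying Assumption 2.1(b), and over diffuse $\widehat m$. The estimator knows all of these. The inner supremum is over measurable $m$ satisfying Assumption 2.1(a).

**Theorem 4.2** (*Minimax risk given a nuisance estimate*). Suppose that Assumption 3.1 holds, $B\ge30\log K$ and $n^{-1/2}\le\delta\le1$. Then
$$\mathcal R(n,\delta)\approx\min\Big\{\delta^{2/3},\ \ e^{B}\delta^2+\frac{e^{B/4}}{\sqrt n}\Big\}.$$
The plug-in estimator achieves the first bound, and the one-step estimator achieves the second.

At the customary accuracy $\delta=n^{-1/4}$, the risk is $n^{-1/6}$ up to powers of $K$, for all $n\le e^{3(1-\xi)B}$. In this range, no debiasing method improves the worst-case risk of the plug-in estimator by more than a power of $K$. The exponent $2/3$ parallels plug-in classification under a margin condition (Audibert and Tsybakov, 2007).

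## 5 Comparison graphs that tolerate misspecification

Theorem 3.2 concerns the worst pattern of missing pairs. Some patterns are harmless even when most pairs are missing.

A graph is *complete multipartite* if its players can be divided into groups so that exactly the pairs from different groups are compared. A *block* is a maximal 2-connected subgraph or a bridge. We now allow arbitrary positive weights.

**Theorem 5.1** (*Characterization*). Fix a connected graph $G$ and weights $\rho$.

(a) If every block of $G$ is complete multipartite, then under Assumption 2.1,
$$\mathcal V\le K^C(\rho_{\max}/\rho_{\min})^4/\varepsilon.$$

(b) Otherwise there is $c=c(G,\rho)>0$ such that, for all sufficiently small $\varepsilon$, some distribution satisfying Assumption 2.1 has $\mathcal V\ge c/\varepsilon^2$.

On every connected graph, the supremum of $\mathcal V$ over correctly specified distributions satisfying Assumption 2.1 has order $1/\varepsilon$ as $\varepsilon\to0$.

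Part (a) includes trees and complete graphs, the two extremes considered by Li and Li (2025). It also includes designs that compare every candidate with every member of a common panel of anchors, and candidates with no one else. By contrast, a complete graph on five or more players falls under (b) once two edges at one player are deleted.

## 6 Discussion and conclusion

Restricting the KL projection to the observed pairs preserves identification, but it can make the sample complexity superpolynomial. In the regime of Assumption 3.1, each player can skip an arbitrary fraction $O(\varepsilon\log^2K)$ of the opponents at polynomial cost. Larger fractions require a suitable pattern, such as those in Theorem 5.1.

The cost depends on the choice of projection. One could instead fit the log-odds by least squares, as in Jiang et al. (2011). That estimand also agrees with the BT strengths when the model holds. Its derivative in $m_e$ is the current through $e$ in a unit electrical flow, divided by $m_e(1-m_e)$. The corresponding variance is thus at most $K^6/\varepsilon$ on every connected graph.

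We have not optimized the powers of $K$, so Sections 3 and 4 describe large tournaments with small $\varepsilon$. They do not call into question the six-model application of Li and Li (2025), which uses the complete graph. The sharp constant for fixed $r/K$ remains open, as does the exact power of $1/\varepsilon$ for each graph in Theorem 5.1(b).

## Appendix A. Preliminaries and the spread inequality

We use $e^{-|t|}/4\le\sigma'(t)\le\sigma(t)\le e^t$ and $|\sigma''|\le\sigma'$. The *length* of an edge $uv$ is $|\theta_{uv}|$.

Give each edge $uv$ the conductance $\rho_{uv}\sigma'(\theta_{uv})$. Let $L$ be the resulting Laplacian and $R(\cdot,\cdot)$ the effective resistance. Differentiating (1) gives
$$\partial\theta_{jk}/\partial m_{uv}=\rho_{uv}(\mathbf e_j-\mathbf e_k)^\top L^+(\mathbf e_u-\mathbf e_v).$$
By the maximum principle,
$$s_{uv}=\rho_{uv}R(u,v),\qquad|\partial\theta_{jk}/\partial m_{uv}|\le\rho_{uv}\min\{R(u,v),R(j,k)\}. \tag{3}$$
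We also use the following standard facts (Lyons and Peres, 2016, Chapters 2–3):

- $R(u,v)$ is at most the resistance of any path from $u$ to $v$.
- $R(u,v)$ is at least the reciprocal of the total conductance of any cut separating $u$ from $v$.
- Increasing conductances does not increase $R$.
- A unit electrical flow carries at most one unit on each edge.

For a set $T$ of players, let $\partial T$ be the set of edges $uv$ with $u\in T$ and $v\notin T$. Summing (1) over $T$ gives
$$\sum_{uv\in\partial T}\rho_{uv}\sigma(\theta_{uv})=\sum_{uv\in\partial T}\rho_{uv}m_{uv}\ge\varepsilon\sum_{uv\in\partial T}\rho_{uv}. \tag{4}$$
Taking $T$ to be a lower level set shows that consecutive strengths differ by at most $\log(1/\varepsilon)$. Hence
$$|\theta_{jk}|\le K\log(1/\varepsilon), \tag{5}$$
which is at most $K^2$ under Assumption 3.1.

For $x\in\mathbb R^N$, define the scores $b_i(x)=\sum_{k=1}^N\sigma(x_i-x_k)-1/2$. They are ordered in the same way as the $x_i$. For sorted $x$,
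$$\sum_{i\le j}b_i(x)=\binom j2+C_j(x). \tag{6}$$
The next lemma combines majorization of scores, studied for paired comparisons by Joe (1988), with the monotonicity of log-concave kernels (Karlin, 1968).

**Lemma A.1.** Let $x,y\in\mathbb R^N$ be sorted increasingly. If $C_j(y)\le C_j(x)$ for all $j$, then $x_N-x_1\le y_N-y_1$.

*Proof.* Assume $N\ge2$. For $\tau\in[0,1]$, let $\theta$ be the equal-weight projection, on the complete graph, of $(1-\tau)\sigma(x_i-x_k)+\tau\sigma(y_i-y_k)$. Its scores are $(1-\tau)b(x)+\tau b(y)$, so $\theta$ is sorted. Let $Lh=\mathbf e_N-\mathbf e_1$.

We claim that $h$ is nondecreasing. Consider the Markov chain that moves from $i$ to $k$, including $k=i$, with probability proportional to $\sigma'(\theta_i-\theta_k)$. Since $\sigma'$ is log-concave, its rows increase in likelihood-ratio order, and hence in stochastic order. They remain stochastically increasing when states $1$ and $N$ are made absorbing. The absorbed kernel thus preserves nondecreasing functions. Iterating it on the indicator of $N$ shows that the probability of absorption at $N$ is nondecreasing in the starting state. The vector $h$ is an increasing affine function of that probability, which proves the claim.

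By (6) and summation by parts,
$$\frac{d}{d\tau}(\theta_N-\theta_1)=h^\top\{b(y)-b(x)\}=\sum_{j<N}(h_{j+1}-h_j)\{C_j(x)-C_j(y)\}\ge0.\qquad\square$$

**Lemma A.2.** Let $\alpha>0$ and $y_j=\sqrt{2j/\alpha}$ for $1\le j\le N$. Then $C_j(y)\le j(\alpha\pi^2/6+1/2)$ for all $j$. For $j\le N/2$,
$$C_j(y)\ge j\Big\{\frac{\alpha\pi^2}6-\frac12-\alpha(y_N+1)e^{-y_N/4}\Big\}-\alpha^2.$$

*Proof.* By (6), $C_i-C_{i-1}=\sum_{k\le N}\sigma(y_i-y_k)-i+1/2$. Extend $y_k$ to all $k\ge1$. Let $Z$ be standard logistic, with mean zero and variance $\pi^2/3$. Then
$$\sum_{k\ge1}\sigma(y_i-y_k)=\mathbb E\big\lfloor\alpha(y_i+Z)_+^2/2\big\rfloor,\qquad\mathbb E[\alpha(y_i+Z)^2/2]=i+\alpha\pi^2/6.$$
This gives the upper bound.

For the lower bound there are three losses. Rounding loses at most 1. Taking the positive part loses
$$\alpha\int_0^\infty t\,\sigma(-y_i-t)\,dt\le\alpha e^{-y_i},$$
and $\sum_ie^{-y_i}\le\alpha\int_0^\infty te^{-t}dt=\alpha$. Omitting the terms $k>N$ loses at most
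$$\alpha e^{y_i}\int_{y_N}^\infty te^{-t}dt\le\alpha(y_N+1)e^{-y_N/4},$$
because $y_i\le y_N/\sqrt2$ for $i\le N/2$. Summing over $i\le j$ completes the proof. $\square$

*Proof of Proposition 3.3.* First suppose that $\gamma>1/2$. Take $y$ from Lemma A.2 with $\alpha\pi^2/6=\gamma-1/2$.

The difference $C_j(x)-C_j(y)$ is nonnegative at $j=0$, at $j=N$, and whenever $x_j<x_{j+1}$. Between two consecutive such indices, its increments $b_j(x)-b_j(y)$ are nonincreasing, since $b_j(x)$ is constant. It is concave there, and hence nonnegative for all $j$. Lemma A.1 gives
$$x_N-x_1\le y_N=\pi\sqrt{N/\{3(\gamma-1/2)\}}.$$

For general $\gamma>0$, repeat every coordinate of $x$ exactly $M$ times. The new vector has the same spread and satisfies the hypothesis with $(N,\gamma)$ replaced by $(MN,M\gamma)$. Apply the last bound and let $M\to\infty$. $\square$

## Appendix B. Proof of Proposition 3.4

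Let $\theta=\theta(m)$ and $\ell=2\log(1/\varepsilon)$.

**Lemma B.1.** Let $S$ be a possibly empty set of players, let $q\in\mathbb R$, $d>\ell$ and $M>0$, and put $W=\{k\notin S:|\theta_k-q|<d\}$. For $t\in I=(q-d+\ell,q+d-\ell)$, define
$$T_t=S\cup\{k:\theta_k<t\},\qquad j(t)=|\{k\in W:\theta_k<t\}|.$$
Suppose that for every $t\in I$:

(i) each $uv\in\partial T_t$ with $u\in S$ has $\theta_v-\theta_u\ge\ell$;

(ii) $|\partial T_t|\ge M\max\{1,j(t)\}$.

Then $2(d-\ell)\le\pi\sqrt{|W|/\{3\varepsilon(1-\varepsilon)M\}}$.

*Proof.* An edge $uv\in\partial T_t$ with an endpoint outside $W$ has $\theta_v-\theta_u\ge\ell$, so $\sigma(\theta_{uv})\le\varepsilon^2$. By (4),
$$\sum_{u,v\in W:\ \theta_u<t\le\theta_v}\sigma(\theta_{uv})\ge\varepsilon(1-\varepsilon)M\max\{1,j(t)\}.$$
Clip the strengths of the players in $W$ to the closure of $I$. This can only increase the left side. That side is positive for every $t\in I$, so the clipped vector has spread exactly $2(d-\ell)$. Each cut between two of its distinct values corresponds to some $t\in I$. Proposition 3.3 applies with $\gamma=\varepsilon(1-\varepsilon)M$. $\square$

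Put $B_+=\pi\sqrt{r/\{3\varepsilon(1-\varepsilon)(K-2r)\}}$. Let $D$ be the smallest number such that the edges of length at most $D$ connect all players. Then $s_e\le4Ke^D$, so it suffices to prove $D\le B_+/2+2\ell$.

Assume $D>2\ell$. The graph of edges of length less than $D$ has at least two components. Two players in different components whose strengths differ by less than $D$ are not adjacent in $G$. Rank the players by strength, breaking ties arbitrarily.

*Case 1: some component $S$ contains none of the $3r$ strongest players.* Apply Lemma B.1 with $q=\max_{k\in S}\theta_k$ and $d=D$. Every member of $W$ is a missed opponent of a fixed player in $S$ attaining $q$, so $|W|\le r$.

If $uv\in\partial T_t$ and $u\in S$, then $|\theta_{uv}|\ge D$ and $\theta_v\ge t>\theta_u-D$. Hence $\theta_v-\theta_u\ge D$, which gives (i).

At least $2r$ of the $3r$ strongest players lie outside $W$, and these have strength at least $q+D$. With $j'=\max\{1,j(t)\}\le r$, we therefore have $j'\le|T_t|\le K-2r\le K-r-j'$. By concavity,
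$$|\partial T_t|\ge|T_t|(K-r-|T_t|)\ge j'(K-r-j')\ge j'(K-2r).$$
Thus (ii) holds with $M=K-2r$, and $2(D-\ell)\le B_+$.

If some component contains none of the $3r$ weakest players, apply the same argument to $(-\theta,1-m)$.

*Case 2: every component meets both the $3r$ weakest and the $3r$ strongest players.* Let $q$ be a median strength. Each component has a player at or below $q$ and a player at or above $q$. Following a path between them, we find a player of that component at distance less than $D/2$ from $q$.

Choose two such players from different components. Any player at distance less than $D/2$ from $q$ is a missed opponent of at least one of them. Taking $S=\emptyset$ and $d=D/2$, we obtain $|W|\le2r$.

Both $T_t$ and its complement have at least $K/2-2r$ members. Since $r\le K/100$,
$$|\partial T_t|\ge(K/2-2r)(K/2-3r)\ge K^2/5\ge10K\max\{1,j(t)\}.$$
Lemma B.1 gives
$$D-2\ell\le\pi\sqrt{2r/\{30\varepsilon(1-\varepsilon)K\}}\le B_+/2.\qquad\square$$

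## Appendix C. The extremal example

Assumption 3.1 is in force here and in Appendix D. In particular, $K\ge c_\xi^{-2}$ is as large as needed in terms of $\xi$. Put
$$\zeta=K^{-4},\qquad\omega=K^2e^{-(1-\xi)B/2}.$$
Let $v$ be the player of $G^\star$ at which the $r$ edges were deleted.

**Lemma C.1.** There are an edge $e_0=vk_0$, a number $c_0$ and a vector $m^\circ$ such that the cube $\mathcal C=\{m:\|m-m^\circ\|_\infty\le\zeta\}$ lies in $[\varepsilon,1-\varepsilon]^E$. Moreover, with
$$z(m)=\sum_{k:\,vk\in E}(m_{vk}-m^\circ_{vk}),$$
every $m\in\mathcal C$ satisfies:

(i) $s_{e_0}(m)\ge1/(2\omega+|z(m)|)$;

(ii) if $z(m)\ge100\omega$, then $|\theta_{vk_0}(m)-\log z(m)-c_0|\le0.05$.

*Proof.* We first choose the fitted strengths, and then find probabilities that produce them.

*Step 1: strengths.* Number the players other than $v$ as $1,\dots,N$, where $N=K-1$. Set
$$\alpha\pi^2/6=(1+\xi)\varepsilon K,\qquad a=\lceil16\varepsilon K/\xi\rceil,\qquad a'=N-a-r.$$
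Then $0.6\,\varepsilon K\le\alpha\le\varepsilon K$ and $a+r\le N/2$. Label the players so that $v$ misses $a+1,\dots,a+r$. Call the first $a$ players *lower* and the last $a'$ players *upper*.

Take $y$ from Lemma A.2. Since $y_N\ge\varepsilon^{-1/2}$ and $\alpha^2/a\le\xi\varepsilon K/16$, a sufficiently small $c_\xi$ gives
$$C_j(y)\ge(1+\xi/2)\varepsilon Kj,\qquad a\le j\le a+r.$$
Let $x$ be $y$ clipped to $[p,q]=[y_a,y_{a+r+1}]$. The lower players sit at $p$, the upper players sit at $q$, and
$$q-p\ge y_r-y_a\ge(1-\xi)B-8/\sqrt\xi. \tag{7}$$

Clipping does not decrease any $C_j$. By (6), the function $C_j(x)-(1+\xi/2)\varepsilon j(N-j)$ is concave on $0\le j\le a$ and on $a+r\le j\le N$. It vanishes at $0$ and $N$. Therefore
$$C_j(x)\ge(1+\xi/2)\varepsilon j(N-j)\qquad\text{for all }j. \tag{8}$$

*Step 2: probabilities.* Set $m^\circ_{vk}=2\varepsilon$ for upper $k$, and $m^\circ_{lv}=2\varepsilon a'/a\in[2\varepsilon,1/8]$ for lower $l$. Define $x_v$ by $a'\sigma(x_v-q)=a\sigma(p-x_v)$. Equation (1) then holds at $v$.

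For the other equations, we need
$$\sum_{l\le N,\,l\ne k}m^\circ_{kl}=b_k(x)+d_k,\qquad k\le N. \tag{9}$$
Here $b_k(x)$ is computed among the first $N$ players. We put $d_k=\sigma(x_k-x_v)-m^\circ_{kv}$ if $kv\in E$, and $d_k=0$ otherwise. These numbers satisfy $|d_k|\le1$ and $\sum_kd_k=0$.

Moon (1963) proved that $N$ real numbers are the scores of some matrix of winning probabilities if and only if every $j$ of them sum to at least $\binom j2$, with equality for $j=N$. By an affine rescaling, the probabilities can be taken in $[\varepsilon_1,1-\varepsilon_1]$ if the lower bound is strengthened to $\binom j2+\varepsilon_1j(N-j)$.

Any $j$ of the $d_k$ sum to at least $-\min(j,N-j)\ge-2j(N-j)/N$, and $2/N\le\xi\varepsilon/4$. Hence (6) and (8) show that (9) has a solution with $\varepsilon_1=(1+\xi/4)\varepsilon$. The projection of the resulting $m^\circ$ is $(x,x_v)$. Since $\zeta\le\xi\varepsilon/4$, the cube $\mathcal C$ lies in $[\varepsilon,1-\varepsilon]^E$.

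*Step 3: the other players barely move.* Follow the segment from $m^\circ$ to $m\in\mathcal C$. Consecutive coordinates of $x$ differ by at most $y_1\le1$. As long as all contrasts among the first $N$ players have changed by at most 1, the path through consecutive players gives $R(j,k)\le4e^2K\le30K$ for $j,k\le N$.

By (3), each such contrast then changes by at most $30K|E|\zeta\le15/K\le0.01$. By continuity, this bound holds along the whole segment.

*Step 4: the position of $v$.* At $\theta=\theta(m)$, put
$$U_+=\sum_{k\text{ upper}}\sigma(\theta_{vk}),\qquad U_-=\sum_{l\text{ lower}}\sigma(\theta_{lv}).$$
Equation (1) at $v$ reads $U_+-U_-=z(m)$. By Step 3 and (7),
$$U_+U_-\le aa'e^{-(q-p)+0.01}\le\omega^2.$$
Thus $\min(U_+,U_-)\le\omega$. The total conductance at $v$ is at most $U_++U_-\le2\omega+|z|$. This proves (i) for any upper player $k_0$.

If $z\ge100\omega$, then $z\le U_+\le1.01z\le1.01K^{-3}$. Also,
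$$U_+\le\sum_{k\text{ upper}}e^{\theta_{vk}}\le\frac{U_+}{1-U_+}.$$
By Step 3, the middle sum is within a factor $e^{\pm0.01}$ of $a'e^{\theta_{vk_0}}$. This proves (ii) with $c_0=-\log a'$. $\square$

We also need a diffuse version. Let $X$ be uniform on $[0,1]^E$ under both $P$ and $Q$, and let $g$ be uniform on $E$. Define $m^\dagger(X)-m^\circ$ to have independent uniform coordinates, on $[-\zeta/2,\zeta/2]$ for $e_0$ and on $[-\zeta/(4K),\zeta/(4K)]$ for all other edges. Then $m^\dagger$ is diffuse. The other edges contribute at most $\zeta/4$ to $|z|$, so
$$z(m^\dagger(X))\text{ has density }1/\zeta\text{ on }[-\zeta/4,\zeta/4]. \tag{10}$$

## Appendix D. Proofs of the theorems in Sections 3 and 4

By Proposition 3.4, all sensitivities on graphs in $\mathcal G(K,r)$ are at most
$$\kappa=4K^5e^{(1+\xi)B/2}.$$
The KL divergence between Bernoulli laws with means $\mu,\mu'\in[\varepsilon,1-\varepsilon]$ is at most $(\mu-\mu')^2/\{\varepsilon(1-\varepsilon)\}\le2K(\mu-\mu')^2$.

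*Proof of Theorem 3.2.* The upper bound in (a) follows from (2) and $s_e\le\kappa$. For the constant function $m^\circ$, (2) and Lemma C.1(i) give $\mathcal V\ge\varepsilon/(8K\omega^2)$, which is the lower bound.

For (b), suppose that $1\le n\le K^{-14}e^{(1-\xi)B}=K^{-10}\omega^{-2}$. Then $\omega\le K^{-5}$. Increase $m^\circ_{vk_0}$ by $100\omega$ or by $300\omega$. Both resulting vectors lie in $\mathcal C$, and their contrasts $\theta_{vk_0}$ differ by at least $\log3-0.1>2/3$.

The KL divergence between the two samples is at most $2Kn(200\omega)^2=O(K^{-9})$. Their total variation distance is therefore below $1/3$, and Le Cam's two-point argument proves the claim. $\square$

*Proof of Theorem 4.1.* Fix all coordinates of $m$ except $m_e$, where $e=uv$. Since $s_e=\partial\theta_{uv}/\partial m_{uv}$, (5) gives $\int_\varepsilon^{1-\varepsilon}s_e\,dm_e\le2K^2$. For diffuse $m$, it follows that
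$$\mathbb E_Q[s_e]\le2K^8,\qquad\mathbb E_Q[s_e^2]\le2K^8\kappa. \tag{11}$$
Markov's inequality applied to $\sum_es_e$ gives (a). Inequality (2) gives the upper bound in (b).

For any $m(\cdot)$ with values in $\mathcal C$, Lemma C.1(i) and (2) give
$$\mathcal V\ge\frac{\varepsilon}{18K\omega^2}\,Q_X\{|z(m(X))|\le\omega\}.$$
For $m^\dagger$, this probability is at least $\min(2\omega/\zeta,1/2)$ by (10). In (c), the function $z\circ m$ is $K$-Lipschitz and has a zero, so the probability is at least $\min(1,\omega/K)$. Both quantities are at least $\omega/(2K^2)$, because $\omega\le K^2$. Hence $\mathcal V\ge K^{-C}/\omega$ in both cases. $\square$

*Proof of Theorem 4.2.* Write $u=m-\widehat m$.

*The plug-in estimator.* We use a self-concordance argument in the style of Bach (2010). Fix a context, and define
$$H=\sum_es_e(\widehat m)|u_e|,\qquad\Delta(\tau)=\max_{j,k}|\theta_{jk}(\widehat m+\tau u)-\theta_{jk}(\widehat m)|.$$
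Conductances at time $\tau$ are at least $e^{-\Delta(\tau)}$ times their initial values. By (3), $\Delta'\le e^\Delta H$ almost everywhere, so $e^{-\Delta(1)}\ge1-H$. Thus $\Delta(1)\le2H$ when $H\le1/2$. In all cases, $\Delta(1)\le2K^2$ by (5). Consequently,
$$\Delta(1)\le4K^2\min(1,H)\le4K^2\sum_e\{s_e(\widehat m)|u_e|\}^{2/3}.$$
By Hölder's inequality and (11),
$$\mathbb E_Q[(s_e|u_e|)^{2/3}]\le(\mathbb E_Qs_e)^{2/3}(\mathbb E_Qu_e^2)^{1/3}\le K^C\delta^{2/3}.$$
The estimator $\mathbb E_Q[\theta_{jk}(\widehat m(X))]$ therefore has error at most $K^C\delta^{2/3}$.

*The one-step estimator.* Add to the plug-in estimator the correction
$$\frac1n\sum_{i:\,A_i\in E}\frac{w(X_i)}{g(A_i\mid X_i)}\,\partial_{A_i}\theta_{jk}(\widehat m(X_i))\{Y_i-\widehat m_{A_i}(X_i)\}.$$
By (11), the variance is at most $K^C\kappa/n$. Up to sign, the bias is the $Q$-average of a second-order Taylor remainder along $\widehat m+\tau u$.

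Let dots denote derivatives in $\tau$, and let $Lh=\mathbf e_j-\mathbf e_k$. Differentiating (1) twice gives
$$\ddot\theta_{jk}=-\sum_{ab\in E}(h_a-h_b)\,\sigma''(\theta_{ab})\,\dot\theta_{ab}^2.$$
Each current $\sigma'(\theta_{ab})|h_a-h_b|$ is at most one. Hence
$$|\ddot\theta_{jk}|\le\sum_{ab\in E}\dot\theta_{ab}^2\le|E|^2\kappa^2\sum_eu_e^2.$$
The risk is at most $K^C(\kappa^2\delta^2+\sqrt{\kappa/n})$. This completes the upper bound.

*Lower bound on the remainder.* Take $G^\star$, $\widehat m=m^\dagger$ and the target $\phi_{vk_0}$. Write $z=z(m^\dagger(x))$. The condition on $B$ gives $\omega\le K^{-5}$. We use random perturbations on fine cells, as in Robins and Ritov (1997) and Balakrishnan et al. (2023).

Fix $t\in[800\omega,\zeta/8]$, and put $\beta=\min\{t,\delta^2/(4t^2)\}$. By (10), there is a set of contexts of mass $\beta$ on which $t\le z\le2t$. Divide it into $M$ cells of equal mass. On each cell, add $\pm7z/8$ to $m^\dagger_{vk_0}$, using independent fair signs. Every resulting function takes values in $\mathcal C$ and lies within $\delta$ of $\widehat m$.

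The perturbation replaces $z$ by $z/8$ or $15z/8$. By Lemma C.1(ii), the mean change in the target is at most
$$\beta\{\tfrac12\log(15/64)+0.1\}\le-0.6\beta.$$
The variance of this change tends to zero as $M\to\infty$.

If no two observed contexts share a cell, averaging over the signs gives exactly the same conditional law of the outcomes as under $\widehat m$. The total variation distance between the mixture and the unperturbed sample is thus at most $n^2/M$. Thresholding any estimator at $0.3\beta$ below the unperturbed target, and letting $M\to\infty$, gives $\mathcal R\ge\beta/10$.

Choosing $t$ as the point of $[800\omega,\zeta/8]$ nearest to $\delta^{2/3}$ yields
$$\mathcal R(n,\delta)\ge K^{-C}\min\{\delta^{2/3},\delta^2/\omega^2\}. \tag{12}$$
If $\delta\ge\omega^{3/2}$, the minimum is $\delta^{2/3}$ and the proof is complete.

*Lower bound on the sampling error.* Suppose that $\delta<\omega^{3/2}$. Put $t=K^{-1}(n\omega)^{-1/2}$, which is at most $\omega$ because $n^{-1/2}\le\delta$. By (10), there is a set of mass $\omega$ on which $|z|\le\omega$. Increase $m^\dagger_{vk_0}$ by $t$ on this set.

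The perturbation stays in $\mathcal C$ and has norm $t\sqrt\omega\le\delta$. The KL divergence between the samples is at most $2Kn\omega t^2=2/K$. By Lemma C.1(i), the target changes by at least $\omega t/(4\omega)=t/4$. Le Cam's argument gives $\mathcal R\ge K^{-C}(n\omega)^{-1/2}$. Combining this with (12),
$$\mathcal R(n,\delta)\ge K^{-C}\{\delta^2/\omega^2+(n\omega)^{-1/2}\}.$$
Substituting the value of $\omega$ completes the proof. $\square$

## Appendix E. Proof of Theorem 5.1

A graph is complete multipartite exactly when nonadjacency, together with equality, is an equivalence relation. Equivalently, for every edge $ab$, each other vertex is adjacent to $a$ or $b$. Equation (1) says that the residuals
$$J_{ab}=\rho_{ab}\{m_{ab}-\sigma(\theta_{ab})\}$$
form a circulation.

*Part (a).* Fix an edge $e=uv$ with $\theta_u\le\theta_v$, and put $\mu=m_{uv}$. If $\sigma(\theta_{uv})\ge\mu/2$, then $s_e\le1/\sigma'(\theta_{uv})\le4/\mu$.

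Otherwise $J_{uv}\ge\rho_{\min}\mu/2$. There is then a directed path from $v$ to $u$ whose arcs all have $J\ge J_{uv}/|E|$. Indeed, if $u$ were not reachable along such arcs, the set reachable from $v$ would have negative net outflow. A simple such path forms a cycle with $e$, so it lies in the block of $e$.

Call an edge *short* if its length is at most $\lambda=\log(\rho_{\max}|E|/J_{uv})$. An arc $a\to b$ of the path with $\theta_a\ge\theta_b$ satisfies $J_{ab}\le\rho_{\max}e^{-\theta_{ab}}$, so it is short. The intervals $[\theta_b,\theta_a]$ of these arcs cover $[\theta_u,\theta_v]$.

The block is complete multipartite. Hence any of its vertices with strength in $[\theta_b,\theta_a]$ equals $a$ or $b$, or is joined to one of them by a short edge. When two of the intervals intersect, one contains an endpoint of the other, so their edges are connected by short edges. It follows that a path of short edges joins $u$ to $v$. Therefore
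$$s_e\le\frac{4K\rho_{\max}e^\lambda}{\rho_{\min}}\le\frac{4K^3(\rho_{\max}/\rho_{\min})^2}{\mu}.$$
In both cases, $m_e(1-m_e)s_e^2\le16K^6(\rho_{\max}/\rho_{\min})^4/\varepsilon$. Inequality (2) proves (a).

*Part (b).* Let $G_0$ be a block that is not complete multipartite. It is 2-connected, and it contains an edge and a further vertex $v$ adjacent to neither endpoint. Let $\mathcal N$ be the set of neighbors of $v$ in $G_0$. Let $U$ be the component of $G_0-(\mathcal N\cup\{v\})$ containing that edge.

There are two disjoint edges between $U$ and $\mathcal N$. Otherwise, by König's theorem, one vertex would cover all such edges. Since $|U|\ge2$, deleting that vertex would separate part of $U$ from $v$, contradicting 2-connectivity. Write the two edges as $u_+k_+$ and $u_-k_-$, with $u_\pm\in U$. By deleting an edge of a spanning tree, split $U$ into connected sets $U_+\ni u_+$ and $U_-\ni u_-$.

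Assign height $0$ to $v$, heights $\pm1/2$ to $U_\pm$, and heights $\pm3/2$ to $k_\pm$. Add the remaining vertices of the connected graph $G_0-v$ one at a time. Give each the height $\pm3/2$, with the sign of a neighbor already placed in $G_0-v$. Extend the heights to $G$ so that every edge outside $G_0$ joins equal heights.

Call an edge *long* if its height difference exceeds one. The edges that are not long connect $G_0-v$, and every edge of $G_0$ at $v$ has height difference $3/2$.

Every long edge, directed upward, lies on a directed cycle that uses long edges only upward. To close the cycle, use edges of $G_0-v$ that are not long, together with $k_-\to v$ or $v\to k_+$ if needed. Summing one such cycle for each long edge gives a circulation $J^0$ with $|J^0|\le K^2$, and with $J^0\ge1$ upward on every long edge.

Put $A_0=2+2K^2\rho_{\max}/\rho_{\min}$, and let $\theta$ be the heights multiplied by $\log\{1/(A_0\varepsilon)\}$. Define
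$$m_{ab}=\sigma(\theta_{ab})+\varepsilon\rho_{\max}J^0_{ab}/\rho_{ab}.$$
Then $\theta$ solves (1). For small $\varepsilon$, the upward probability on each long edge lies in $[\varepsilon,1/2]$. On every other edge, the fitted probability lies in $[A_0\varepsilon/2,1-A_0\varepsilon/2]$, so $m_{ab}\in[\varepsilon,1-\varepsilon]$.

The edges of $G_0$ at $v$ separate $v$ from $k_+$ in $G$. Their total conductance is at most $K\rho_{\max}(A_0\varepsilon)^{3/2}$. Hence $s_{vk_+}\ge c'\varepsilon^{-3/2}$ for some $c'=c'(G,\rho)>0$. Take this $m$ in every context, with $P_X=Q_X$ and $g$ uniform on $E$. Inequality (2) gives $\mathcal V\ge c\,\varepsilon^{-2}$.

*The correctly specified case.* The upper bound was noted after (2). For the lower bound, give one player strength $\log\{(1-\varepsilon)/\varepsilon\}$ and all others strength zero. The total conductance at that player is at most $K\rho_{\max}\varepsilon$. By (2), $\mathcal V\ge c/\varepsilon$ for some $c=c(G,\rho)>0$. $\square$
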